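\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\spc}{\mathit{sp}}
\newcommand{\sps}{\mathit{sps}}
\newcommand{\spmin}{\mathit{spmin}}

\title{A Short Proof for Space-Optimal Scheduling\\ of Independent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt-Schau{\ss} and Dallmeyer showed that for $N$ independent processes, given offline by space traces of total length $n$, the minimal space and a schedule attaining it can be computed in time $O((N+n)\log N)$, counting arithmetic operations at unit cost. We give a self-contained proof of this theorem with a single lemma. A greedy scan is run on the traces as they are given, and every round of the scan is compared with one state of an arbitrary interleaving. The proof needs neither a standard form of processes nor a rearrangement of schedules.
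\end{abstract}

\noindent\textbf{Keywords:} space optimization, parallel processes, scheduling, greedy algorithms

\section{Introduction}

When several independent processes share one memory, the space they need depends on how their steps are interleaved. Schmidt-Schau{\ss} and Dallmeyer \cite{SD} study this question as a tool for analyzing program transformations in concurrent languages. They represent a process by the list of its successive space requirements, which is known in advance. Their main result \cite[Theorem~5.6]{SD} is that for $N$ such lists of total length $n$, the optimal space and an optimal schedule can be found in time $O(N\log N+n\log N)$. The purpose of this paper is a simpler proof of that result (Theorem~\ref{thm:main}).

The proof in \cite{SD} reduces the processes by five rewriting patterns, classifies the irreducible processes, and then analyzes a scan from both ends. The same time bound was obtained earlier by Abdel-Wahab and Kameda \cite{AK}, in the language of cumulative costs on disjoint chains. Their argument, as presented in \cite[Section~2]{KLN}, is the simplest previous one for arbitrary $N$ that we know. It decomposes the chains into pieces of monotone heights, makes these pieces contiguous in an optimal schedule, and sorts them by exchanges. Thus both proofs first normalize the input and then transform an optimal schedule into the computed one.

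We show that both stages can be omitted. Let every process wait at a smallest element of the part it has executed so far. To reach an element at least as small, it has to cross a peak. Now take any interleaving and stop it as soon as one process arrives at its peak. No process has passed its own peak yet, so none uses less space than at its waiting position. Hence the interleaving needs at least as much space as it takes to cross the cheapest peak while the other processes wait. This is Lemma~\ref{lem:scan}. The theorem follows by applying it once forwards and once backwards.

The contribution is this proof; the ingredients of the algorithm are known. Splitting at global minima and preferring the smallest rise occur in \cite{AK,SD}. Greedy steps between prefix minima are used for two sequences in work on the Fr\'echet distance \cite{BK,HKOS}. The lower bound has precursors in \cite{SD,BK}, which are described in Section~\ref{sec:related}.

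The \textbf{structure of the paper} is as follows. Section~\ref{sec:model} fixes the model. Section~\ref{sec:scan} contains the scan and the lemma, and Section~\ref{sec:opt} contains the theorem and an example. Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Model of Independent Processes and Their Space}\label{sec:model}

We use the model of \cite[Section~3]{SD}, but describe states by positions instead of list elements.

\begin{definition}
A \emph{process} is a list $P_i=[p_i(1),\ldots,p_i(m_i)]$ of $m_i\ge1$ non-negative integers. A \emph{valley position} of $P_i$ is a position of a smallest element of $P_i$. The \emph{total size} of $P_1,\ldots,P_N$ is $n=m_1+\cdots+m_N$.

A \emph{state} is a tuple $x=(x_1,\ldots,x_N)$ of positions $1\le x_i\le m_i$, and its \emph{space} is
\[
  \spc(x)=p_1(x_1)+\cdots+p_N(x_N).
\]
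\end{definition}

\begin{definition}
An \emph{interleaving} is a list $S$ of states that leads from $(1,\ldots,1)$ to $(m_1,\ldots,m_N)$, where every step increases one or more coordinates by $1$ and leaves the others unchanged. Its \emph{space usage} is $\sps(S)=\max\{\spc(z)\mid z\in S\}$. The \emph{optimal space} $\spmin=\spmin(P_1,\ldots,P_N)$ is the least space usage of an interleaving.
\end{definition}

As in \cite{SD}, a finished process keeps the space given by its last element, and additions, subtractions and comparisons have unit cost. In time bounds, $\log N$ stands for $\max(1,\log_2N)$.

The interleaving that we compute moves one process at a time, although it is optimal among all interleavings. It is returned as a \emph{schedule}, i.e.\ the list of the $n-N$ indices of the processes that move. Some such compact format is necessary for the time bound: for $N$ copies of $[0,1,0]$, every optimal interleaving has at least $N$ states with $N$ coordinates each.

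\section{Scanning Processes down to Their Valleys}\label{sec:scan}

\begin{algorithm}[Scan]\label{alg:scan}
The input consists of processes $P_1,\ldots,P_N$ and a valley position $v_i$ for every $P_i$. In the current state $x$, call $i$ \emph{active} if $x_i<v_i$. For active $i$, define the \emph{next stop} $y_i$ and the \emph{rise} $d_i\ge0$ by
\[
  y_i=\min\{j>x_i\mid p_i(j)\le p_i(x_i)\},
  \qquad
  d_i=\max\{p_i(j)-p_i(x_i)\mid x_i\le j<y_i\}.
\]
\begin{enumerate}
\item Start in the state $x=(1,\ldots,1)$.
\item While there is an active index, perform a \emph{round}: choose an active $i$ of smallest rise, and move $P_i$ alone, step by step, to its next stop.
\end{enumerate}
\end{algorithm}

Since $v_i$ is a candidate for $y_i$, we have $x_i<y_i\le v_i$. So the scan is well defined and ends in the state $v=(v_1,\ldots,v_N)$.

\begin{lemma}\label{lem:scan}
Every state visited by Algorithm~\ref{alg:scan} has space at most $\spmin(P_1,\ldots,P_N)$.
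\end{lemma}

\begin{proof}
The initial state belongs to every interleaving. Consider a round that starts in the state $x$, and let $d$ be the smallest rise. The states of this round have space at most $\spc(x)+d$. It therefore suffices to find, in an arbitrary interleaving $S$, a state of space at least $\spc(x)+d$.

For active $i$ we have
\begin{equation}\label{eq:low}
  p_i(j)\ge p_i(x_i)\qquad\text{for } 1\le j<y_i .
\end{equation}
For $j\ge x_i$ this holds by the choice of $y_i$. For $j<x_i$ it follows by induction on the rounds, since a round of $P_i$ replaces $x_i$ by $y_i$ and does not increase the right-hand side. For inactive $i$ the inequality holds at all positions $j$, since $x_i=v_i$.

For every active $i$ choose a position $t_i$ with $x_i\le t_i<y_i$ and $p_i(t_i)=p_i(x_i)+d_i$. Let $z$ be the first state of $S$ in which $z_k=t_k$ for some active $k$. An interleaving skips no position, so $z$ exists, and $z_i\le t_i<y_i$ for all active $i$. Hence $p_i(z_i)\ge p_i(x_i)$ for every $i$, and $p_k(z_k)=p_k(x_k)+d_k$. Summing over the processes gives
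\[
  \spc(z)\ \ge\ \spc(x)+d_k\ \ge\ \spc(x)+d. \qedhere
\]
\end{proof}

\section{Optimizing the Complete Processes}\label{sec:opt}

\begin{algorithm}[Optimal space and schedule for $N$ processes]\label{alg:opt}\leavevmode
\begin{enumerate}
\item Choose any valley position $v_i$ in every process $P_i$.
\item Scan $P_1,\ldots,P_N$ with the valley positions $v_i$. Let $L$ list, for every step, the index of the process that moves.
\item Scan the reversed processes with the valley positions $m_i+1-v_i$. Let $R$ be the corresponding list.
\item Return the schedule consisting of $L$ followed by the reverse of $R$, together with its space usage.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For $N$ processes of total size $n$, Algorithm~\ref{alg:opt} returns $\spmin$ and a schedule with this space usage. It runs in time $O(N\log N+n\log N)$.
\end{theorem}

\begin{proof}
Reading an interleaving backwards, with position $j$ of $P_i$ renamed to $m_i+1-j$, gives an interleaving of the reversed processes with the same space usage, and conversely. So the reversed processes have the same value of $\spmin$. The list $L$ leads from $(1,\ldots,1)$ to $v$, and the reverse of $R$ leads from $v$ to $(m_1,\ldots,m_N)$. By Lemma~\ref{lem:scan}, neither part uses more space than $\spmin$. Together they form an optimal interleaving.

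The valley positions and the reversed lists are found in time $O(n)$. During a scan, keep the active indices in a binary heap with keys $d_i$, built in time $O(N\log N)$. The values $y_i$ and $d_i$ are computed at the start and after every round of $P_i$ that leaves $i$ active, by reading $P_i$ from $x_i$ to $y_i$. These segments overlap only in their endpoints, so all reading takes time $O(n)$. There are at most $n$ rounds, each with one extraction and at most one insertion, which takes time $O(n\log N)$ in total. Finally, every step changes one summand of $\spc$, so the space usage of the schedule is computed in time $O(n)$.
\end{proof}

\begin{example}\label{ex:run}
Let $P_1=[4,6,9,2,3,0,5]$ and $P_2=[3,7,5,9,1,4,2]$, so that $v=(6,5)$. The first scan has three rounds:
\[
\begin{array}{c|c|c|c|c|c}
 x & \spc(x) & d_1 & d_2 & \text{steps} & \spc(x)+d\\ \hline
 (1,1) & 7 & 5 & 6 & 1,1,1 & 12\\
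 (4,1) & 5 & 1 & 6 & 1,1 & 6\\
 (6,1) & 3 & - & 6 & 2,2,2,2 & 9
\end{array}
\]
The second scan yields $R=[1,2,2]$. The states of the resulting schedule have the spaces
\[
  7,\ 9,\ 12,\ 5,\ 6,\ 3,\ 7,\ 5,\ 9,\ 1,\ 4,\ 2,\ 7,
\]
so $\spmin=12$. For the first round, the argument of Lemma~\ref{lem:scan} says that when the first of the two elements $9$ is reached, the other process still occupies at least $3$ units.
\end{example}

\section{Relation to Earlier Proofs}\label{sec:related}

\subsection{Standard Forms of Processes}

On the standardized processes of \cite{SD} we always have $y_i=x_i+2$. With the rightmost valley positions as targets, Algorithm~\ref{alg:scan} is then the left scan of their algorithm \textsc{SpOptN}. The proof of \cite[Theorem~5.5]{SD} also uses the cheapest next peak as a lower bound. There the bound is derived for a state that lies on an optimal interleaving, and the interleaving is modified to maintain this invariant.

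In Lemma~\ref{lem:scan} the interleaving $S$ need not pass through $x$ or through $v$, so it is never modified. Moreover, the only fact needed about the shape of the processes is \eqref{eq:low}, which holds for every input. This removes all of \cite[Section~4]{SD}: the five patterns and their correctness proofs, the classification of irreducible processes, and the special cases of one-element processes, start- and end-peaks, and repeated valleys. The linear-time standardization algorithm is not needed either.

\subsection{Cumulative Cost and Peak Memory Scheduling}

Taking differences of consecutive elements turns a process into a chain of jobs with positive and negative costs. Abdel-Wahab and Kameda \cite{AK} minimize the maximal cumulative cost of $N$ chains in time $O(n\log N)$. In the account of Klein, Lu and Netzer \cite[Section~2]{KLN}, on which we rely, the proof has three ingredients:
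\begin{enumerate}
\item Every chain can be decomposed in linear time into so-called humps. Those of negative cost come first and have increasing heights, and the others have decreasing reverse heights.
\item The jobs of a hump can be made consecutive in a schedule without increasing its maximal cumulative cost.
\item Adjacent humps that are out of order can be exchanged without increasing this cost.
\end{enumerate}
Repeated exchanges then turn an optimal schedule into the sorted one. None of these three statements is used in our proof. In particular, the segments of a process need not be merged until their rises are monotone: in Example~\ref{ex:run} the rises are taken in the order $5,1,6$. Simultaneous steps also need no separate treatment.

Liu \cite{Liu} uses a related decomposition into hill-valley segments for trees. Kayaaslan et al.\ \cite{KLMU} combine it with a split at a minimum cut and a reversal to handle series-parallel graphs. Bodlaender, Jaffke and Telle \cite{BJT} and Jin et al.\ \cite{JPSVW} construct merges and schedules that dominate all others. These works, like \cite{AK}, treat more general precedence constraints or a stronger notion of optimality, and we do not reprove those results.

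\subsection{The Fr\'echet Distance of Two Sequences}

For $N=2$, the value $\spmin$ is the discrete Fr\'echet distance between $P_1$ and the negated list $P_2$, which are one-dimensional curves separated by the origin. Bringmann and K\"unnemann \cite[Section~4.2]{BK} decide greedily whether this distance is at most a given bound. Their principle that a blocked greedy traversal rules out all traversals is a two-sequence precursor of Lemma~\ref{lem:scan}.

Van der Horst et al.\ \cite[Appendix~B]{HKOS} compute an optimal matching of two separated curves in linear time. They split at a closest pair and advance between prefix minima, so their algorithm is close to the case $N=2$ of Algorithm~\ref{alg:opt}. Their analysis first establishes that an optimal matching of this special form exists. In our proof, the corresponding fact for any number of processes is a consequence of Theorem~\ref{thm:main} and is not needed beforehand.

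\section{Conclusion}\label{sec:conclusion}

We have reproved that the optimal space and an optimal schedule of $N$ independent processes of total size $n$ can be computed offline in time $O((N+n)\log N)$. Optimality rests on one inequality, obtained by stopping an arbitrary interleaving when it first reaches one of the pending peaks. The remaining steps are a reversal of time and the use of a heap.

\end{document}
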